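# Short Proofs for Causal Inference with Hidden Variables: The Inflation Lemma and the W-type Distribution

Claude

*Autonomous unpublished manuscript*

A causal structure with hidden variables restricts the distribution of its observed variables, often in ways that no conditional independence relation reveals. Wolfe, Spekkens and Fritz introduced the inflation technique to expose such restrictions. They used it to show that the Triangle scenario cannot produce the W-type distribution, and to derive a polynomial inequality witnessing this fact.

We here prove the impossibility of the W-type distribution by fixing a single value of a single hidden variable. The argument needs no inflation, no marginal problem and no case analysis, and it covers arbitrary hidden variables and stochastic responses. We also obtain the polynomial inequality by averaging one union bound in the original model. The general inflation lemma follows from a choice of sampling order, and we determine exactly which inflations admit its converse. Finally, we show that the polynomial inequality holds, in a stronger form, for quantum and post-quantum sources.

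## I. INTRODUCTION

The basic decision problem of **causal inference** asks whether a proposed causal structure can account for a given distribution. When every variable is observed, conditional independence relations settle the matter [3]. When some variables are **latent**, they do not. A standard test case is the **Triangle scenario**, in which three observed variables share one latent cause per pair.

Wolfe, Spekkens and Fritz [1, 2] approached this problem by wiring copies of the variables into a larger structure, called an **inflation**. Their manuscript [1] labels no statement as a theorem. We take its main result to consist of three claims:

1. Consistency of a distribution with a causal hypothesis transfers to every inflation [1, Lemma 1].
2. The Triangle scenario cannot produce the **W-type distribution**, which is uniform on $\{100,010,001\}$ [1, Example 2].
3. Every distribution of three bits arising from the Triangle scenario satisfies [1, Eq. (35)]

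$$P_A(1)P_B(1)P_C(1)\le P_{ABC}(000)+P_{AB}(11)P_C(1)+P_{BC}(11)P_A(1)+P_{CA}(11)P_B(1).\tag{1}$$

Navascués and Wolfe later showed that a hierarchy of inflations is asymptotically complete [4]. Renou *et al.* [5] and Fraser [6] gave further proofs of the second claim. For quantum sources it was established by computational methods [7, 8]. Noisy W-type distributions have recently been used to exhibit quantum nonlocality with binary outcomes [9].

We here prove all three claims from the definitions, each independently of the others. The principal simplification concerns the second claim, for which we give a different argument a few lines long (Sec. IV). For the third claim we keep the union bound underlying [1], but remove the inflation (Sec. V). The first claim already had a short proof, and our gain there is modest: two steps become one, and $d$-separation is not needed (Sec. III).

One correction is necessary. Lemma 1 of [1] is stated as an equivalence, but its converse direction is false for general inflations. The published version retains only the forward direction [2, Lemma 4]. We prove the forward direction for every inflation, and the converse for exactly those inflations for which it is true. We do not revisit the treatment of Bell scenarios or the computer-generated list of inequalities in [1].

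## II. CAUSAL MODELS AND THEIR INFLATIONS

Let $G$ be a finite directed acyclic graph (DAG) with a nonempty set $\boldsymbol O$ of observed nodes. A **causal model** $M$ assigns to each node a measurable space of values and a conditional distribution given its parents. A **run** of $M$ samples the nodes one at a time, parents before children, with fresh randomness at each node.

The resulting distribution $P_M$ does not depend on the order of sampling. Indeed, any two admissible orders differ by swaps of consecutive nodes not joined by an edge, and Fubini's theorem permits each swap.

A **causal hypothesis** $H$ is any set of models on $G$. It is **consistent** with a distribution $P$ on $\boldsymbol O$ if $P_M(\boldsymbol O)=P$ for some $M\in H$.

For a set of nodes $\boldsymbol U$, let $\mathsf{An}(\boldsymbol U)$ be the subgraph induced by $\boldsymbol U$ and all its ancestors. The following notions are those of [1].

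- An **inflation** of $G$ is a finite DAG $G'$ with a map $\pi$ from its nodes to those of $G$, which restricts to an isomorphism $\mathsf{An}(V)\to\mathsf{An}(\pi V)$ for every node $V$. We call $V$ a **copy** of $\pi V$. It is observed if and only if $\pi V$ is.
- The **inflated model** $M'$ gives each copy the conditional distribution of its original. The inflated hypothesis is $H'=\{M':M\in H\}$.
- A set $\boldsymbol U$ of observed nodes of $G'$ is **injectable** if $\pi$ restricts to an isomorphism $\mathsf{An}(\boldsymbol U)\to\mathsf{An}(\pi\boldsymbol U)$.
- A union $\boldsymbol U_1\cup\dots\cup\boldsymbol U_n$ of injectable sets with pairwise disjoint ancestries is **pre-injectable**. The **inflated data** of $P$ prescribe the marginal $P(\pi\boldsymbol U_1)\cdots P(\pi\boldsymbol U_n)$ on every such union.

The Triangle scenario has independent latent roots $X,Y,Z$ and observed nodes

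$$A\leftarrow(X,Y),\qquad B\leftarrow(Y,Z),\qquad C\leftarrow(Z,X).\tag{2}$$

Throughout, $A,B,C$ take values in $\{0,1\}$, while $X,Y,Z$ are arbitrary. To **set** $X=x$ is to run the model with $X$ replaced by the constant $x$. This makes sense for every $x$, and averaging over $x$ returns the original distribution.

## III. THE INFLATION LEMMA: CHOOSING THE ORDER OF SAMPLING

Let $\boldsymbol U=\boldsymbol U_1\cup\dots\cup\boldsymbol U_n$ be pre-injectable. Run $M'$ by sampling $\mathsf{An}(\boldsymbol U_1)$ first, then $\mathsf{An}(\boldsymbol U_2)$, and so on, leaving all other nodes to the end. This order is admissible, because the blocks are disjoint and each contains the parents of its members.

No block reads a value from outside itself, and $\pi$ identifies each block with the beginning of a run of $M$. The blocks are therefore $n$ independent partial runs of $M$, and so

$$P_{M'}(\boldsymbol U)=P_M(\pi\boldsymbol U_1)\cdots P_M(\pi\boldsymbol U_n).\tag{3}$$

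This is ordinary forward sampling [10]. It replaces the two separate steps, Eqs. (6) and (10), of [1].

**Lemma 1.** *The model $M'$ reproduces the inflated data of $P$ if and only if $P_M(\pi\boldsymbol U)=P(\pi\boldsymbol U)$ for every injectable $\boldsymbol U$. Hence, if $H$ is consistent with $P$, then $H'$ is consistent with the inflated data. The converse holds whenever $\boldsymbol O=\pi\boldsymbol U$ for some injectable $\boldsymbol U$.*

*Proof.* Equation (3) gives the "if" part of the first assertion, and its case $n=1$ gives the "only if" part. For the second assertion, choose $M\in H$ with $P_M(\boldsymbol O)=P$. For the third, choose $M'\in H'$ reproducing the inflated data, and apply the first assertion with $\pi\boldsymbol U=\boldsymbol O$. □

The condition for the converse cannot be weakened.

**Example 1: The converse fails whenever $\boldsymbol O$ has no injectable copy.**

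Let $H$ consist of one model whose observed nodes are independent fair bits. Let $P$ be uniform on the bit strings of even parity. The two distributions differ, but they agree on every proper subset of $\boldsymbol O$. By Lemma 1, $H'$ is consistent with the inflated data, although $H$ is inconsistent with $P$.

**Example 2: The converse can fail even when the hypothesis contains every model.**

Consider the inflation of the Triangle scenario in [1, Fig. 5], namely

$$A_2\leftarrow(X_1,Y_2),\qquad B_1\leftarrow(Y_1,Z_1),\qquad C_1\leftarrow(Z_1,X_1).$$

Its maximal injectable sets are $\{A_2,C_1\}$ and $\{B_1,C_1\}$.

Let $X$ and $Z$ be bits, each equal to $1$ with probability $1/3$, and put $A=X$ and $B=Z$. Let $C=1$ with probability $3/4$ if $X=Z=0$, and let $C=0$ otherwise. Both $(A,C)$ and $(B,C)$ are then uniform on $\{00,01,10\}$, as they are under the W-type distribution. By Lemma 1, the inflated model reproduces the inflated data of that distribution. Yet no Triangle model produces the distribution itself, as we show next.

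## IV. EXCLUDING THE W-TYPE DISTRIBUTION BY FIXING ONE LATENT VALUE

The idea is that $B$ does not see $X$. Whatever we learn about the pair $(B,Z)$ at one value of $X$ therefore holds at all values.

**Theorem 2.** *No distribution with support $\{100,010,001\}$ can arise from the Triangle scenario.*

*Proof.* Suppose that one does. Set $X=x$, choosing $x$ so that $A=1$ has positive probability and $A+B+C=1$ still holds almost surely. Such an $x$ exists, since the first condition holds on a set of positive measure and the second on a set of full measure.

In this run, $A$ is generated from $Y$ alone and $C$ from $Z$ alone. They are independent and never both $1$, so $C=0$ almost surely. Hence $B=1-A$, which is independent of $Z$.

The joint distribution of $(B,Z)$ is the same for every setting of $X$. In the original model, $B$ is therefore independent of $(Z,X)$, and hence of $C$. This gives $0=P_{BC}(11)=P_B(1)P_C(1)>0$, a contradiction. □

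For the W-type distribution, the contradiction reads $0=1/9$.

Each of the earlier routes known to us needs more.

1. The proof in [1, 2] builds a twelve-node inflation and identifies five of its marginals. It then combines three implications to force the outcome $000$.
2. Fraser [6] passes to deterministic responses and starts from three possible worlds, one for each outcome. He then examines the worlds that mix their latent values.
3. Renou *et al.* [5, Proposition 1] represent a model by a cube of latent values, and fill in its outputs in stages.
4. The rigidity arguments for token counting [11, 12] also exploit a fixed sum or parity of the outputs. They decompose all three response functions into contributions from the individual sources.
5. Bondy *et al.* [13] prove that a finite tripartite graph with all three edge densities above $(\sqrt5-1)/2$ contains a triangle. Joining two latent values when they yield the output $0$ gives densities $2/3$. This excludes finite, uniform, deterministic models of the W-type distribution, at the cost of an extremal theorem.

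Our two ingredients have precedents. The deduction that $A=1$ forces a neighbour to vanish on a whole slice occurs in [1, 5]. The deduction that perfect correlation between two observed variables makes them independent of a source they do not share is due to Fritz [14]. What we add is that the second deduction needs perfect correlation on only *one* slice, and that the first deduction supplies such a slice.

## V. DERIVING THE POLYNOMIAL INEQUALITY WITHOUT INFLATION

Inequality (1) can also be proven inside the original model.

**Theorem 3.** *Every distribution of three bits arising from the Triangle scenario satisfies (1).*

*Proof.* Put

$$\alpha=P(A{=}1\mid X),\qquad \beta=P(B{=}1\mid Y),\qquad \gamma=P(C{=}1\mid Z),$$

and let $N$ be the indicator of the outcome $000$. Multiply the union bound $1\le N+A+B+C$ by $\alpha\beta\gamma$. Dropping factors that lie in $[0,1]$ gives

$$\alpha\beta\gamma\le N+A\beta\gamma+B\gamma\alpha+C\alpha\beta.\tag{4}$$

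Now take expectations. The variables $\alpha,\beta,\gamma$ are independent, so the left-hand side becomes $P_A(1)P_B(1)P_C(1)$. Since $Z$ is independent of $(A,Y)$, and $A$ is independent of $B$ given $Y$,

$$\langle A\beta\gamma\rangle=\langle A\beta\rangle\langle\gamma\rangle=\langle AB\rangle\langle C\rangle=P_{AB}(11)P_C(1).$$

The last two terms follow by cyclic symmetry, and $\langle N\rangle=P_{ABC}(000)$. □

Inequality (4) is what remains of [1, Eq. (34)] once the extra copies are averaged out, so the combinatorial idea belongs to [1]. The saving is that the inflation, the inflation lemma and the list of pre-injectable sets are no longer needed.

## VI. QUANTUM SOURCES AND A PROOF WITHOUT BROADCASTING

The proofs of the three claims are now complete. This section is a supplement, showing that Theorems 2 and 3 do not require classical sources.

Place six bits around a cycle in the order $A_1,B_1,C_1,A_2,B_2,C_2$. We call their joint distribution a **hexagon extension** of $P_{ABC}$ if it has two properties:

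- each neighbouring pair has the same distribution as the corresponding pair under $P_{ABC}$;
- two disjoint sets of bits are independent whenever no bit of one neighbours a bit of the other.

Every classical or quantum Triangle model has such an extension, obtained by wiring two copies of each source and each measurement into a ring. Summing over a node's outcome replaces its measurement by the identity. The marginal on a set of nodes thus involves only the sources adjacent to that set, and these sources are independent. Both properties follow.

No source is broadcast in this construction. Gisin *et al.* [15] use it to express no-signalling and independence of sources in general probabilistic theories.

**Proposition 4.** *No distribution with support $\{100,010,001\}$ has a hexagon extension.*

*Proof.* Let $K$ be the sum of the six bits. Only neighbours can be correlated, so

$$\langle K\rangle=2,\qquad \operatorname{Var}(K)=2\operatorname{Var}(A+B+C)=0.$$

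Thus $K=2$ almost surely. But $A_1,C_1,B_2$ are mutually independent, so with positive probability all three equal $1$. □

Computing covariances on non-broadcasting inflations is an idea of Beigi and Renou [16]. Restivo, Brunner and Rosset [8, Sec. 5.4] studied distributions with this support numerically, and left open whether ring inflations exclude all of them. Proposition 4 shows that the hexagon does.

Appendix A gives a quantitative version: (1) holds for every distribution with a hexagon extension, even with $P_{ABC}(000)$ replaced by $\frac23P_{ABC}(000)^2$. The conclusions of [1] ask about quantum violations of the polynomial inequalities derived there. For inequality (1) there are none.

## VII. CONCLUSIONS

The W-type distribution is excluded from the Triangle scenario by what happens at one value of one latent variable. At that value, one output vanishes and the other two are perfectly anticorrelated. This forces an independence which the distribution does not have.

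The associated polynomial inequality is a weighted union bound in the original model. The inflation lemma expresses the fact that the ancestry of a pre-injectable set consists of independent partial runs of that model. Its converse holds for all hypotheses precisely when the full set of observed nodes has an injectable copy.

We do not know which of the other inequalities in [1, Appendix D] remain valid for non-classical sources.

## Appendix A: A Stronger Inequality from the Hexagon

The following argument is longer than that of Sec. V, and we include it for its stronger conclusion. Abbreviate

$$a=P_A(1),\quad b=P_B(1),\quad c=P_C(1),\quad u=P_{ABC}(000),$$

$$r=P_{AB}(11),\quad s=P_{BC}(11),\quad t=P_{CA}(11).$$

**Proposition 5.** *If $P_{ABC}$ has a hexagon extension, then $abc\le\frac23u^2+rc+sa+tb$.*

*Proof.* Write $\bar V=1-V$. Every assignment of the six bits satisfies

$$\begin{aligned}\bar A_1C_1\bar B_2+\bar A_2C_2\bar B_1\le{}&\bar A_1\bar B_1\bar A_2\bar B_2+C_1C_2\\&+B_1C_1\bar B_2\bar C_2+C_1A_2\bar C_2\bar A_1\\&+B_2C_2\bar B_1\bar C_1+C_2A_1\bar C_1\bar A_2.\end{aligned}\tag{A1}$$

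If both terms on the left equal $1$, so do the first two terms on the right. If exactly one does, then by exchanging the indices we may assume $A_1=B_2=0$ and $C_1=1$. When $C_2=1$, the second term on the right equals $1$. When $C_2=0$, the third term equals $1$ if $B_1=1$, the fourth if $A_2=1$, and the first otherwise. This proves (A1).

Taking expectations, and using the two properties of a hexagon extension, gives

$$2(1-a)(1-b)c\le P_{AB}(00)^2+c^2+2sP_{BC}(00)+2tP_{CA}(00).$$

Put $d=P_{AB}(00)-c$. Since $(1-a)(1-b)=P_{AB}(00)+ab-r$, this becomes

$$2abc\le 2rc+d^2+2sP_{BC}(00)+2tP_{CA}(00).\tag{A2}$$

The hypothesis and the claim are invariant under cyclic relabelling of $A,B,C$. We may therefore assume that $P_{BC}(00)-a\le d$ and $P_{CA}(00)-b\le d$. Then (A2) yields

$$2abc\le 2(rc+sa+tb)+d\,(d+2s+2t).\tag{A3}$$

Let $\delta$ be the probability that $C=1$ and at least one of $A,B$ equals $1$. Then $d=u-\delta$ and $\delta\le s+t\le2\delta$. In particular $d+2s+2t\ge0$, so the last term of (A3) is nonpositive when $d\le0$. When $d>0$, it is at most

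$$(u-\delta)(u+3\delta)=\tfrac43u^2-\tfrac13(u-3\delta)^2\le\tfrac43u^2.$$

Dividing (A3) by $2$ finishes the proof. □
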